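# A Short Proof of the Complexity of High-order Regularization for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the complexity theorem of Calderón, Diniz-Ehrhardt, and Martínez for constrained multiobjective optimization. If the models satisfy Hölder-type error bounds of order $p+\beta>1$, the subproblems can be solved approximately, and one objective is bounded below on the feasible set, their method reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ iterations and evaluations. The proof consists of one change of scale followed by counting. It recovers the original constants under an upper bound on the initial regularization parameter that the original proof uses tacitly. An example shows that some such bound is necessary, and corrected constants are given for arbitrary initial parameters.

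## 1 Introduction

In multiobjective optimization (MO) several functions $f_1,\dots,f_r$ are to be minimized over one feasible set. A feasible point is weakly Pareto optimal when no other feasible point is strictly better in every objective [10]. Descent methods in the tradition of Fliege and Svaiter [7] use local models to compute steps that reduce all the objectives at once.

Calderón, Diniz-Ehrhardt, and Martínez [3] proposed a method of this type that admits nonconvex constraints and models of any order $p$, regularized by $\sigma\|x-x^k\|^{p+1}$. Suppose that the model errors have order $p+\beta>1$ with $\beta\in[0,1]$, that the subproblems can be solved approximately, and that some objective is bounded below. They showed that precision $\varepsilon$ is then reached with $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ iterations and evaluations, although the method does not know $\beta$. The scalar antecedents are [13, 2] for Lipschitz derivatives and [8, 4, 9] for Hölder derivatives.

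The difficulty is to show that trial points cease to be rejected when $\sigma$ is large. If $\beta<1$, the bound on the model error exceeds the regularization term for short steps, whatever the value of $\sigma$. In [3], the two inequalities that settle this point are referred to computations of Martínez [9]. The closest other argument is that of Cartis, Gould, and Toint [4, Lemmas 3.3–3.6], which extends one of Grapiglia and Nesterov [8] and concerns a related scalar method. It first finds a threshold for $\sigma$ that depends on the step, and then eliminates the step by contradiction. The case $\beta=1$ is treated separately.

Later work on MO under Hölder conditions [1, 11, 14] deals with other algorithms and with $p=1$. The short analysis in [11] rests on Nesterov's inexact quadratic upper bound [12, Lemma 2]. The high-order analysis in [5] assumes Lipschitz derivatives.

In this paper we associate with $\sigma$ the radius $\rho$ defined by $\sigma\rho^p=\varepsilon/(2p+4)$, and we measure the step in units of $\rho$. For large $\sigma$, a step shorter than $\rho$ passes the stopping test and a step longer than $\rho$ passes the descent test. After the change of scale, these two facts reduce to
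$$s^p,\ s^{p+\beta-1}\le 1\quad\text{if } 0\le s\le1,\qquad\qquad s^{p+\beta-1}\le s^p\quad\text{if } s\ge 1 .$$
No step-dependent threshold, argument by contradiction, or Young-type inequality is needed. All admissible $p$ and $\beta$ are treated together, and no result from the literature is invoked.

Several ingredients are not new. The two estimates (13) and (14) from which we start, and the final counting, are standard [2, 3, 4]. Multiples of $(\varepsilon/\sigma)^{1/p}$ appear in [3, 4] as lower bounds for the step. The distinction between short and long steps with respect to a radius that depends on $\varepsilon$ is familiar from trust-region methods (see [6]). Our contribution is to adopt this radius as the unit of length from the outset, which removes the technical part of the proof without loss in the constants.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm. Inequalities and minima involving vectors are taken componentwise. Statements and formulas of [3] are numbered as in the preprint of December 17, 2018.

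## 2 Main results

Let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$, $h_E:\mathbb R^n\to\mathbb R^m$, and $h_I:\mathbb R^n\to\mathbb R^q$ be differentiable, and let $g_i=\nabla f_i$. We consider the problem
$$\text{Minimize } F(x)\ \text{ subject to }\ h_E(x)=0,\quad h_I(x)\le0. \tag{1}$$

Fix an integer $p\ge1$ and numbers $L>0$ and $\beta\in[0,1]$ with $p+\beta>1$. We abbreviate
$$\nu=p+\beta-1,\qquad\text{so that}\qquad 0<\nu\le p .$$
Each $f_i$ has a differentiable model $M_i^{\bar x}$ around each point $\bar x$. The accuracy conditions for a pair $(\bar x,x)$ are, for $i=1,\dots,r$,
$$\|g_i(x)-\nabla M_i^{\bar x}(x)\|\le L\|x-\bar x\|^{\nu}, \tag{2}$$
$$f_i(x)\le M_i^{\bar x}(x)+L\|x-\bar x\|^{\nu+1}. \tag{3}$$
The usual example is the Taylor polynomial of degree $p$ of a function whose $p$-th derivatives are $\beta$-Hölder continuous. The method of [3] is the following.

**Algorithm 2.1**

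The data are a feasible point $x^0$, numbers $\alpha,\varepsilon\in(0,1)$, and numbers $\delta,\theta,\sigma_{min}>0$.

**Step 1.** Set $k\leftarrow0$ and $\sigma\leftarrow\sigma_{min}$.

**Step 2.** Compute a trial point $x$ and multipliers $\gamma\in\mathbb R^r_+$, $\lambda\in\mathbb R^m$, $\mu\in\mathbb R^q_+$, with $\sum_i\gamma_i=1$, that satisfy
$$M_i^{x^k}(x)+\sigma\|x-x^k\|^{p+1}\le f_i(x^k),\qquad i=1,\dots,r, \tag{4}$$
$$\Big\|\sum_{i=1}^r\gamma_i\nabla\big[M_i^{x^k}(x)+\sigma\|x-x^k\|^{p+1}\big]+h_E'(x)^T\lambda+h_I'(x)^T\mu\Big\|\le\theta\|x-x^k\|^p, \tag{5}$$
$$h_E(x)=0,\qquad h_I(x)\le0,\qquad \|\min\{\mu,-h_I(x)\}\|\le\delta. \tag{6}$$

**Step 3.** Stop if $R\le\varepsilon$, where
$$R=\Big\|\sum_{i=1}^r\gamma_ig_i(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Big\|. \tag{7}$$

**Step 4.** If
$$f_i(x^k)-f_i(x)\ge\alpha\Big(\frac{\varepsilon}{2p+4}\Big)^{\frac{p+1}{p}}\sigma^{-\frac1p},\qquad i=1,\dots,r, \tag{8}$$
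*accept* $x$: set $x^{k+1}=x$ and $k\leftarrow k+1$. Otherwise *reject* $x$: set $\sigma\leftarrow2\sigma$. In both cases return to Step 2.

A point at which the algorithm stops satisfies (6) and $R\le\varepsilon$, and is called $\varepsilon$-stationary. We work under the hypothesis used in [3].

**Assumption A.** Every execution of Step 2 returns a trial point $x$ with its multipliers, and the pair $(x^k,x)$ satisfies (2) and (3).

We now introduce the change of scale. Define $\eta$, and the *radius* $\rho>0$ associated with $\sigma$, by
$$\eta=\frac{\varepsilon}{2p+4},\qquad \sigma\rho^p=\eta. \tag{9}$$
The descent test (8) becomes
$$f_i(x^k)-f_i(x)\ge\alpha\eta\rho,\qquad i=1,\dots,r. \tag{10}$$
We will need the errors allowed by (5) and (2) to be small at distance $\rho$, in the sense that
$$\theta\rho^p\le\eta\qquad\text{and}\qquad L\rho^\nu\le(1-\alpha)\eta. \tag{11}$$
Substituting $\rho=(\eta/\sigma)^{1/p}$, these conditions read $\sigma\ge\theta$ and $\sigma\ge\eta^{1-p/\nu}(L/(1-\alpha))^{p/\nu}$. So (11) is equivalent to $\sigma\ge\sigma_*$, where
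$$\sigma_*=\max\{\theta,\ K\varepsilon^{1-p/\nu}\},\qquad K=(2p+4)^{p/\nu-1}\Big(\frac{L}{1-\alpha}\Big)^{p/\nu}. \tag{12}$$

**Theorem 2.1** *Suppose that Assumption A holds and that the trial point $x$ is computed at $x^k$ with $\sigma\ge\sigma_*$. Let $t=\|x-x^k\|$.*

*(a) If $t\le\rho$, then $R<\varepsilon$.*

*(b) If $t\ge\rho$, then $f_i(x^k)-f_i(x)\ge\alpha\sigma t^{p+1}\ge\alpha\eta\rho$ for $i=1,\dots,r$.*

*In particular, $x$ is not rejected.*

*Proof* The vectors in (7) and (5) differ by a convex combination of the errors in (2) and by the gradient of the regularization term, whose norm is $(p+1)\sigma t^p$. Hence
$$R\le\theta t^p+(p+1)\sigma t^p+Lt^\nu. \tag{13}$$
Adding (3) and (4), we get
$$f_i(x^k)-f_i(x)\ge t\,(\sigma t^p-Lt^\nu). \tag{14}$$
Write $t=s\rho$. By (9) and (11),
$$\sigma t^p=\eta s^p,\qquad \theta t^p\le\eta s^p,\qquad Lt^\nu\le(1-\alpha)\eta s^\nu .$$

If $s\le1$, these three quantities are at most $\eta$, and (13) gives $R\le(p+3)\eta<\varepsilon$.

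If $s\ge1$, then $s^\nu\le s^p$, so $Lt^\nu\le(1-\alpha)\sigma t^p$. Thus (14) gives
$$f_i(x^k)-f_i(x)\ge\alpha\sigma t^{p+1}=\alpha\eta\rho\, s^{p+1}\ge\alpha\eta\rho .$$

In the first case the algorithm stops, and in the second the test (10) is satisfied. □

Only counting remains. The constants involved are
$$\bar\sigma=\max\{\sigma_{min},2\sigma_*\},\qquad C=\max\{\sigma_{min}\,\varepsilon^{p/\nu-1},\,2\theta,\,2K\},\qquad c=(2p+4)^{-\frac{p+1}{p}}C^{-\frac1p}. \tag{15}$$
Since $\varepsilon^{p/\nu-1}\le1$, we have $\bar\sigma\le C\varepsilon^{1-p/\nu}$ and $C\le\max\{\sigma_{min},2\theta,2K\}$. In particular, $c$ has a positive lower bound that does not depend on $\varepsilon$.

**Theorem 2.2** *Under Assumption A, at most $\log_2(\bar\sigma/\sigma_{min})$ trial points are rejected in the whole run. Each iteration $k$ ends either by stopping or with a point $x^{k+1}$ such that*
$$f_i(x^{k+1})\le f_i(x^k)-\alpha c\,\varepsilon^{\frac{p+\beta}{p+\beta-1}},\qquad i=1,\dots,r. \tag{16}$$

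*Proof* By Theorem 2.1, $\sigma$ is doubled only when $\sigma<\sigma_*$, so $\sigma\le\bar\sigma$ throughout. After $J$ rejections we have $\sigma=2^J\sigma_{min}$. This bounds $J$ and shows that every iteration ends. An accepted point satisfies (8) with $\sigma\le C\varepsilon^{1-p/\nu}$, so it reduces each $f_i$ by at least
$$\alpha c\,\varepsilon^{1+1/p}\,\varepsilon^{-1/p+1/\nu}=\alpha c\,\varepsilon^{1+1/\nu}.$$
This is (16). □

**Theorem 2.3** *Suppose that Assumption A holds. Let $i\in\{1,\dots,r\}$, $f_{target}\le f_i(x^0)$, and*
$$N=(f_i(x^0)-f_{target})\,\frac{\varepsilon^{-\frac{p+\beta}{p+\beta-1}}}{\alpha c}. \tag{17}$$
*After at most $N$ completed iterations, Algorithm 2.1 computes a trial point $x$ at which it stops, or which it accepts with $f_i(x)<f_{target}$.*

*Proof* By (16), every iterate $x^j$ with $f_i(x^j)\ge f_{target}$ has index $j\le N$. Let $k$ be the largest such index. By Theorem 2.2, iteration $k$ either stops or produces $x^{k+1}$. In the latter case $f_i(x^{k+1})<f_{target}$, by the choice of $k$. □

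If $f_{target}>f_i(x^0)$, the initial point already meets the target. If the target is a lower bound for $f_i$, only termination is possible.

**Corollary 2.1** *Suppose that Assumption A holds and that, for some $i$, $f_i\ge f_{target}$ on the feasible set. Then Algorithm 2.1 stops at an $\varepsilon$-stationary point after at most $N$ completed iterations.*

*Proof* Trial points are feasible by (6), which excludes the second alternative of Theorem 2.3. □

Models are built only at the iterates, whereas $F$ and its first derivatives are also evaluated at rejected points. The last theorem includes this work.

**Theorem 2.4** *Under the hypotheses of Theorem 2.3, the number of trial points that precede the point $x$ of that theorem is at most*
$$N+\max\Big\{0,\ \max\Big\{\log_2\theta,\ \frac{1-\beta}{p+\beta-1}\log_2(\varepsilon^{-1})+\log_2K\Big\}-\log_2\sigma_{min}+1\Big\}. \tag{18}$$
*Each of them costs one evaluation of $F$ and one of its Jacobian.*

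*Proof* At most $N$ of these points are accepted and at most $\log_2(\bar\sigma/\sigma_{min})$ are rejected. By (12), (15), and $p/\nu-1=(1-\beta)/\nu$, this logarithm is the second term of (18). □

The proof is now complete. Let us check that the constants agree with those of [3]. Formulas (16), (23), (25), and (31) of that paper are built from the quantity
$$\max\Big\{\frac{2^{(1-\beta)/\nu}}{p+2}\,L^{p/\nu},\ \ (2p+4)^{(1-\beta)/\nu}\Big(\frac L{1-\alpha}\Big)^{p/\nu}\Big\}.$$
The second entry is $K$, and it exceeds the first. Hence the threshold in [3, (16)] is $\sigma_*$, and the other constants of [3] are
$$\sigma_{max}=2\sigma_*,\qquad c_\ell=\log_2K,\qquad c_p=(2p+4)^{-\frac{p+1}p}\max\{2\theta,2K\}^{-\frac1p}.$$

Theorem 2.1 of [3] consists of our (13), whose derivation is valid for every $\sigma>0$, and of the assertion that $\sigma\ge\sigma_*$ and $R\ge\varepsilon$ imply $t\ge\rho$ and the inequalities in (b). This assertion follows from (a) and (b).

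If $\sigma_{min}\le\sigma_{max}$, then $C=\max\{2\theta,2K\}$, so $c=c_p$, and the outer maximum in (18) is attained by its second entry. Our bounds (16), (17), and (18) are then exactly the bounds (24), (28), and (31) of Theorems 2.2–2.4 in [3]. The evaluations at $x^0$ and at the final point are not counted in (18). Formula (31) of [3] must be read in the same way, since its value can be smaller than one.

The condition $\sigma_{min}\le\sigma_{max}$ is not stated in [3], but it is the case $k=0$ of the inequality $\sigma_k\le\sigma_{max}$ used in the proof of Theorem 2.2 there. To see that it cannot simply be omitted, take $n=r=1$, no constraints, and $f_1(x)=M_1^{\bar x}(x)=x$. Then (2) and (3) always hold. The trial point
$$x=x^k-t,\qquad t=((p+1)\sigma)^{-1/p},$$
minimizes the regularized model, so it satisfies (4) and (5). It is accepted, because $R=1>\varepsilon$ and the decrease is $t\ge\rho\ge\alpha\eta\rho$. Thus every iteration reduces $f_1$ by exactly $((p+1)\sigma_{min})^{-1/p}$, which tends to zero as $\sigma_{min}\to\infty$. Since $c_p$ does not depend on $\sigma_{min}$, the descent and iteration bounds with $c_p$ fail for large $\sigma_{min}$. With the constant $c$ of (15) they hold for every $\sigma_{min}>0$.

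## 3 Conclusions

The method of [3] carries an implicit radius $\rho$, which shrinks at each rejection. Once the errors at distance $\rho$ are a small fraction of $\varepsilon$, a trial point inside the radius is approximately stationary, and a trial point outside it gives sufficient descent. Under Assumption A, this observation yields the iteration and evaluation bounds together with their constants.

The argument uses little about the function $Lt^\nu$. Replace the error terms in (2) and (3) by $\omega(t)$ and $t\,\omega(t)$, where $\omega\ge0$ is nondecreasing and $\omega(t)/t^p$ is nonincreasing. Then $\omega(s\rho)\le\omega(\rho)\max\{1,s^p\}$, so the proof of Theorem 2.1 gives (a) and (b) whenever $\theta\rho^p\le\eta$ and $\omega(\rho)\le(1-\alpha)\eta$. The choice $\omega(t)=\max_iL_it^{\nu_i}$, with $0<\nu_i\le p$, covers objectives with different Hölder exponents. The same change of scale may also shorten the analysis of block and derivative-free methods such as those of [1, 14].

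## References

[1] V. S. Amaral, P. B. Assunção, and D. R. Souza, *A partially derivative-free proximal method for composite multiobjective optimization in the Hölder setting*, arXiv:2508.20071, 2025.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163 (2017), pp. 359–368.

[3] L. Calderón, M. A. Diniz-Ehrhardt, and J. M. Martínez, *On high-order model regularization for multiobjective optimization*, preprint, Optimization Online, December 17, 2018.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Universal regularization methods: varying the power, the smoothness and the accuracy*, SIAM J. Optim. 29 (2019), pp. 595–615. Lemma numbers refer to arXiv:1811.07057.

[5] A. Cristofari, M. De Santis, S. Lucidi, and G. Liuzzi, *Worst-case complexity of high-order algorithms for Pareto-front reconstruction*, arXiv:2506.11929, 2025.

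[6] F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise complexity analyses for trust-region methods*, arXiv:1802.07843, 2018.

[7] J. Fliege and B. F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res. 51 (2000), pp. 479–494.

[8] G. N. Grapiglia and Yu. Nesterov, *Regularized Newton methods for minimizing functions with Hölder continuous Hessians*, SIAM J. Optim. 27 (2017), pp. 478–506.

[9] J. M. Martínez, *On high-order model regularization for constrained optimization*, SIAM J. Optim. 27 (2017), pp. 2447–2458.

[10] K. M. Miettinen, *Nonlinear Multiobjective Optimization*, Kluwer Academic Publishers, Boston, 1999.

[11] Y. Miyazaki, M. Ito, and S. Yagishita, *A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization*, arXiv:2608.02201, 2026.

[12] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program. 152 (2015), pp. 381–404.

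[13] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[14] L. Santa Cruz Calderón, J. F. Matos Ascona, V. S. Amaral, and D. R. Souza, *A block coordinate descent method for nonconvex multiobjective optimization under Hölder continuity*, arXiv:2611.33441, 2026.
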